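\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Termination of Truncations and Efficiency of Stochastic Approximation Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recursive estimators that are truncated at every step to a data-dependent convex set. Their asymptotic linearity has been derived under the assumption that the truncations eventually stop. We ask whether this assumption already follows from admissibility, that is, from the requirement that the sets eventually contain the true parameter, whatever its value. For consistent procedures in regular parametric models, we show that it does follow, for almost every parameter value, if and only if the estimating function is efficient. In the efficient case the exceptional values form a set which is null for every doubling measure. Conversely, every $\sigma$-compact set with this property is exceptional for some randomised admissible rule. Finally, whether or not the truncations stop, admissibility and consistency imply asymptotic linearity outside a $\sigma$-porous set.
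\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ observations whose distribution depends on an unknown parameter $\theta\in\R^m$. A truncated stochastic approximation (SA) estimator of $\theta$ is defined by
\begin{equation}\label{SA}
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\frac1t\,\psi(X_t,Z_{t-1})\Big),\qquad t=1,2,\dots
\end{equation}
Here $\psi$ is an estimating function with the matrix part of the step-size absorbed in it, $U_t$ is a closed convex set computed from the data, and $\Phi_{U_t}$ is the Euclidean projection. The sets are called admissible if they contain $\theta$ for all large $t$. They may expand, shrink around an auxiliary estimator, or move in any other way.

Sharia (2014) and Sharia and Zhong (2015) obtained convergence and rates of convergence for admissible truncations. To obtain asymptotic linearity, Sharia and Zhong (2016, Theorem 2.4) impose one more condition:
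\begin{description}
\item[(E1)] with probability one, only finitely many truncations occur.
\end{description}
In their Remark 2.8 they warn that (E1) may fail for rapidly shrinking sets, and they secure it by adding a margin to the radius of an admissible ball. The purpose of this paper is to find out whether (E1) is really an additional condition.

At a single parameter value it certainly is, as the choice $U_t=\{\theta\}$ shows. A statistician, however, has to use one rule which is admissible for all $\theta$ at once. For such rules the answer involves the \emph{thin} sets, that is, the sets which are null for every doubling measure on $\R^m$. We prove the following for consistent procedures in regular models.
\begin{enumerate}
\item[(1)] If $\psi$ is efficient, then every admissible rule satisfies (E1) outside a thin set of parameter values (Theorem \ref{stop}).
\item[(2)] If $\psi$ is not efficient, then some admissible sequence of shrinking balls violates (E1) at every point of inefficiency (Theorem \ref{ineff}).
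\item[(3)] In every regular model and for every $\sigma$-compact thin set, some randomised admissible rule makes the efficient procedure violate (E1) at all points of that set (Theorem \ref{thin}).
\item[(4)] For any $\psi$ and any admissible rule, the procedure is asymptotically linear outside a $\sigma$-porous set (Theorem \ref{lin}).
\end{enumerate}
Thus automatic termination of the truncations characterises efficiency. Statements (1)--(3) also determine exactly the measures for which (E1) is guaranteed almost everywhere (Corollary \ref{prior}).

Shrinking bounds originate with Khas'minskii and Nevelson (1972) and Fabian (1978). For expanding bounds see Chen and Zhu (1986), Andrad\'ottir (1995), Lelong (2008), and Andrieu and Vihola (2014). In these constructions the design of the sets leaves room around the root. Davis et al.\ (2023) treat a fixed constraint set which may be active at the root. We know of no earlier result on termination for arbitrary admissible sets.

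Admissible sequences are the convex case of the almost sure confidence sets of Naaman (2016). Lower bounds of iterated logarithm type on the width of time-uniform confidence sets are due to Farrell (1964) and Duchi and Haque (2024). They do not say which points a set must contain. Wang and Ramdas (2026) study almost sure confidence sets which, being level sets, contain the corresponding minimiser. Proposition \ref{conf} below shows that, outside a thin set, \emph{every} convex almost sure confidence sequence eventually contains the maximum likelihood estimator. The use of a prior to prove such a statement is borrowed from Le Cam's (1953) work on superefficiency (see also Vovk (2009)). For thin sets, see Wu (1993) and Ojala et al.\ (2012).

The main results are proved in Section 2 and examples are given in Section 3. Three lemmas on measures, which are needed for (3), are deferred to the Appendix.

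\section{Main results}

\subsection{Notation and preliminaries}

Denote by $S(x,r)$ and $S^\circ(x,r)$ the closed and open balls in $\R^m$, and by $\|\cdot\|$ the Euclidean or operator norm. Put $\lambda_t=(2t^{-1}\log\log(t+2))^{1/2}$.

Let $\Theta\subset\R^m$ be open. Under $P_\theta$, $\theta\in\Theta$, the variables $X,X_1,X_2,\dots$ are i.i.d.\ with a density $f(x,\theta)>0$ w.r.t.\ a $\sigma$-finite measure. To allow randomised rules, let $\xi$ be an independent uniform variable on $[0,1]$ and let $\cf_t=\sigma(\xi,X_1,\dots,X_t)$. Assume that $f$ is twice continuously differentiable in $\theta$. Write $l(x,\theta)$ and $l'(x,\theta)$ for the gradient and the Hessian of $\log f(x,\cdot)$, and put
$$
L_t(z)=\sum_{s=1}^t\log f(X_s,z).
$$
The model is assumed to be regular in the following sense.
\begin{description}
\item[(M1)] $E_\theta l(X,\theta)=0$, and $i(\theta)=E_\theta\{l(X,\theta)l^T(X,\theta)\}=-E_\theta l'(X,\theta)$ is finite, positive definite and locally Lipschitz.
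\item[(M2)] For each $\theta$ there is a function $H$ with $E_\theta H^2(X)<\infty$ such that, for $z,w$ in a neighbourhood of $\theta$,
$$
\|l'(x,z)\|\le H(x),\qquad \|l'(x,z)-l'(x,w)\|\le H(x)\|z-w\|.
$$
\item[(M3)] There are estimators $\tilde\theta_t=\tilde\theta_t(X_1,\dots,X_t)$ and positive constants $d_t\to\infty$ such that $d_t(\tilde\theta_t-\theta)\to0$ $P_\theta$-a.s.\ for each $\theta$.
\end{description}

An {\bf estimating function} is a measurable $\R^m$-valued function $\psi(x,z)$, $z\in\R^m$, with the following properties. In (P1) and (P2), $\theta\in\Theta$ is arbitrary, $\|z-\theta\|\le\rho$, and the constants $C,\rho>0$ and $\kappa\in(0,1]$ may depend on $\theta$.
\begin{description}
\item[(P1)] $\|E_\theta\psi(X,z)+z-\theta\|\le C\|z-\theta\|^{1+\kappa}$.
\item[(P2)] $E_\theta\|\psi(X,z)-\psi(X,\theta)\|^2\le C\|z-\theta\|^{2\kappa}$.
\item[(P3)] $V(\theta)=E_\theta\{\psi(X,\theta)\psi^T(X,\theta)\}$ is finite and continuous, and $E_\theta\{\psi(X,\theta)l^T(X,\theta)\}={\bf I}$.
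\end{description}
Condition (P1) is the normalisation (A2) of Sharia and Zhong (2016), and the identity in (P3) corresponds to their choice of the step-size matrix. By (M1) and (M2),
$$
\psi_0(x,z)=i^{-1}(z)\,l(x,z),
$$
extended by zero for $z\notin\Theta$, is an estimating function. By (P3), the vector $\psi(X,\theta)-\psi_0(X,\theta)$ is uncorrelated with $\psi_0(X,\theta)$ and has the covariance matrix
$$
\Sigma(\theta)=V(\theta)-i^{-1}(\theta).
$$
We say that $\psi$ is {\bf efficient} at $\theta$ if $\Sigma(\theta)=0$, that is, if $\psi(X,\theta)=\psi_0(X,\theta)$ a.s.

A {\bf rule} is a sequence $U=(U_t)$ of non-empty closed convex random sets such that $\Phi_{U_t}(z)$ is $\cf_t$-measurable for each $z$. Since $\Phi_{U_t}$ is continuous, the set $\{(z,\omega):z\in U_t(\omega)\}$ is then jointly measurable. A rule is {\bf admissible} if
$$
P_\theta\{\theta\in U_t\mbox{ for all large }t\}=1\qquad\mbox{for every }\theta\in\Theta.
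$$
It is {\bf shrinking} if $\operatorname{diam}U_t\to0$ $P_\theta$-a.s.\ for every $\theta$. Procedure \eqref{SA}, started at any $Z_0\in\R^m$, is {\bf consistent} at $\theta$ if $Z_t\to\theta$ $P_\theta$-a.s. This is automatic for admissible shrinking rules. Sufficient conditions for other rules are given in Sharia (2014).

A Borel measure $\mu$ on $\R^m$ is {\bf doubling} with constant $D$ if
$$
0<\mu(S(x,2r))\le D\mu(S(x,r))<\infty\qquad\mbox{for all }x\in\R^m,\ r>0.
$$
A set is {\bf thin} if it is null for every doubling measure. A set $A$ is {\bf porous} at $\theta$ if $\limsup_{z\to\theta}\dist(z,A)/\|z-\theta\|>0$. A {\bf $\sigma$-porous} set is a countable union of sets each of which is porous at all of its points. Thin sets are Lebesgue null. A $\sigma$-porous set is of the first category, and it is thin by the density theorem.

\medskip
\noindent{\bf\em Convention.} {\em Once $\theta$ is fixed, limits and relations between random variables hold $P_\theta$-a.s.\ unless stated otherwise. ``Eventually'' means for all $t$ beyond a finite random time.}

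\subsection{Notes on linearisation}

For procedure \eqref{SA} and a fixed $\theta$, define
$$
Z_t^-=Z_{t-1}+\frac1t\psi(X_t,Z_{t-1}),\qquad Z_t^*=\theta+\frac1t\sum_{s=1}^t\psi(X_s,\theta).
$$
A truncation occurs at time $t$ if $Z_t^-\notin U_t$. The procedure is asymptotically linear at $\theta$ if $\sqrt t(Z_t-Z_t^*)\to0$ in $P_\theta$-probability.

In the spirit of dual averaging (Nesterov (2009)), we compare $Z_t$ with the statistic
$$
Y_t=\frac1t\sum_{s=1}^t\big[Z_{s-1}+\psi(X_s,Z_{s-1})\big].
$$
Direct substitution gives, for $t\ge2$,
\begin{equation}\label{id}
t(Z_t^--Y_t)=(t-1)(Z_{t-1}-Y_{t-1}).
\end{equation}
Projection onto $U_t$ does not increase the distance to a point of $U_t$. Therefore
\begin{equation}\label{mono}
Y_t\in U_t\quad\Longrightarrow\quad t\|Z_t-Y_t\|\le(t-1)\|Z_{t-1}-Y_{t-1}\|.
\end{equation}

\begin{lemma}\label{avg}
Suppose that $U$ is admissible and \eqref{SA} is consistent at $\theta$. Then $\sqrt t(Z_t-\theta)$ is bounded in probability and $\sqrt t(Y_t-Z_t^*)\to0$ a.s. Moreover, $\sqrt t(Z_t-Z_t^*)\to0$ a.s.\ on the event that only finitely many truncations occur.
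\end{lemma}
\Proof Put $\Delta_t=Z_t-\theta$ and decrease $\rho$ in (P1) so that $C\rho^\kappa\le1/4$. Fix $n\ge2$. Let $J_t$ be the indicator of the event that $\|\Delta_s\|\le\rho$ and $\theta\in U_s$ for all $n\le s\le t$, and let $u_t=E_\theta\{J_t\|\Delta_t\|^2\}$. For $t>n$ we have $J_t\|\Delta_t\|^2\le J_{t-1}\|Z_t^--\theta\|^2$, so (P1)--(P3) give
$$
u_t\le\Big(1-\frac3{2t}\Big)u_{t-1}+\frac{C'}{t^2}.
$$
By induction, $u_t=O(1/t)$.

Next, $t(Y_t-Z_t^*)=\sum_{s\le t}\zeta_s$, where $\zeta_s=\Delta_{s-1}+\psi(X_s,Z_{s-1})-\psi(X_s,\theta)$. For $s>n$ let $\bar\zeta_s=E_\theta\{J_{s-1}\zeta_s\mid\cf_{s-1}\}$. By (P1), (P2) and Jensen's inequality,
$$
E_\theta\|\bar\zeta_s\|=O(s^{-(1+\kappa)/2}),\qquad E_\theta\|J_{s-1}\zeta_s-\bar\zeta_s\|^2=O(s^{-\kappa}).
$$
Hence $\sum_{s>n}s^{-1/2}J_{s-1}\zeta_s$ converges, being the sum of an absolutely convergent series and an $L^2$-bounded martingale. By Kronecker's lemma, $\sqrt t(Y_t-Z_t^*)\to0$ on the event $\{J_t=1\mbox{ for all }t\ge n\}$. The probability of this event tends to 1 as $n\to\infty$, which proves the first two assertions. Finally, if the truncations stop, then $t(Z_t-Y_t)$ is eventually constant by \eqref{id}. \qed

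Let $T_t$ denote the statistic $Y_t$ computed from $\psi_0$ and the admissible shrinking rule $S(\tilde\theta_t,1/d_t)$. It is a function of $X_1,\dots,X_t$, and by Lemma \ref{avg},
\begin{equation}\label{T}
T_t=\theta+\frac1t\sum_{s=1}^t\psi_0(X_s,\theta)+o(t^{-1/2})\qquad P_\theta\mbox{-a.s., for every }\theta.
\end{equation}
In particular, $T_t-\theta=O(\lambda_t)$ by the law of the iterated logarithm (LIL).

\begin{lemma}\label{quad}
For each $\theta$ there are non-random $\rho>0$ and $C\ge1$ such that, eventually, for all $z\in S(\theta,\rho)$,
\begin{equation}\label{sand}
-C-Ca_t\|z-T_t\|^2\le L_t(z)-L_t(T_t)\le C-C^{-1}a_t\|z-T_t\|^2,
\end{equation}
where $a_t=t$.
\end{lemma}
\Proof By (M2), the LIL and the law of large numbers, eventually and uniformly in $z$ near $\theta$,
$$
\|t^{-1}L_t''(z)+i(\theta)\|\le O(\lambda_t)+(1+E_\theta H(X))\|z-\theta\|.
$$
So, for a small non-random $\rho$, the eigenvalues of $-t^{-1}L_t''$ on $S(\theta,\rho)$ eventually lie between two positive non-random constants. By the same estimate and \eqref{T},
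$$
\nabla L_t(T_t)=\sum_{s=1}^t l(X_s,\theta)-t\,i(\theta)(T_t-\theta)+O(t\lambda_t^2)=o(\sqrt t).
$$
Taylor's formula at $T_t$ now gives \eqref{sand}. \qed

This proof also shows that $T_t$ is within $o(t^{-1/2})$ of the consistent root of the likelihood equation.

\subsection{Termination of truncations}

\begin{proposition}\label{conf}
For every admissible rule $U$ there is a thin set $N$ such that, for all $\theta\in\Theta\setminus N$ and all $M>0$,
\begin{equation}\label{ball}
S(T_t,Mt^{-1/2})\subset U_t\qquad\mbox{eventually, }P_\theta\mbox{-a.s.}
\end{equation}
\end{proposition}
\Proof Let $N$ be the set of $\theta$ at which \eqref{ball} fails for some $M$, and let $\mu$ be a doubling measure with constant $D$. We have to show that $N$ is $\mu$-null.

Let $B\subset\Theta$ be a closed ball with rational centre and radius. Draw a parameter $\vartheta$ from $\mu(\cdot\cap B)/\mu(B)$, and then the data from $P_\vartheta$. Denote by ${\bf P}$ the joint law and by $\Pi_t$ the posterior distribution given $\cf_t$. Put $G_n=\{\vartheta\in U_s\mbox{ for all }s\ge n\}$. For $t\ge n$ we have $\Pi_t(U_t)\ge{\bf P}(G_n\mid\cf_t)$, and so by L\'evy's theorem
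$$
\liminf_{t\to\infty}\Pi_t(U_t)\ge{\bf P}(G_n\mid\cf_\infty)\qquad{\bf P}\mbox{-a.s.}
$$
By admissibility the right hand side increases to 1 as $n\to\infty$. Therefore
\begin{equation}\label{post}
\Pi_t(U_t)\longrightarrow1\qquad P_\theta\mbox{-a.s., for $\mu$-almost every }\theta\in B.
\end{equation}

Take $\theta$ outside the countably many $\mu$-null sets so obtained. Choose a rational ball $B\subset S(\theta,\rho)$ with $\theta$ in its interior, where $\rho$ is as in Lemma \ref{quad}. Put $r=a_t^{-1/2}$. Splitting $B$ into dyadic shells around $T_t$ and using \eqref{sand}, we obtain, eventually,
\begin{equation}\label{den}
\int_Be^{L_t(z)-L_t(T_t)}\mu(dz)\le e^C\Big(1+\sum_{j\ge0}D^{j+1}e^{-4^j/C}\Big)\mu(S(T_t,r)).
\end{equation}

Suppose that some point of $S(T_t,Mr)$ is not in $U_t$. By convexity, a closed half-space containing this point is disjoint from $U_t$. Hence there is a ball $S(x,r)$ disjoint from $U_t$ with $\|x-T_t\|\le(M+1)r$. For large $t$ this ball lies in $B$, and the integrand in \eqref{den} is at least $e^{-C-C(M+2)^2}$ on it. Since $S(T_t,r)\subset S(x,(M+2)r)$, we also have $\mu(S(x,r))\ge c\,\mu(S(T_t,r))$ with $c=c(D,M)>0$. It follows that $\Pi_t(U_t)\le1-c'$, where $c'>0$ does not depend on $t$. By \eqref{post} this happens only finitely often. Thus $\theta\notin N$. \qed

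\begin{theorem}\label{stop}
Let $U$ be admissible and let $N$ be the thin set of Proposition \ref{conf}. Suppose that $\theta\notin N$, that $\psi$ is efficient at $\theta$, and that \eqref{SA} is consistent at $\theta$. Then {\rm(E1)} holds under $P_\theta$, and $\sqrt t(Z_t-Z_t^*)\to0$ a.s.
\end{theorem}
\Proof By efficiency, Lemma \ref{avg} and \eqref{T}, we have $Y_t-T_t=o(t^{-1/2})$. So $Y_t\in U_t$ eventually, by \eqref{ball}. Then \eqref{mono} shows that $t\|Z_t-Y_t\|$ is bounded, and \eqref{id} gives $Z_t^--Y_t=O(1/t)$. Hence $Z_t^--T_t=o(t^{-1/2})$, and a second application of \eqref{ball} shows that $Z_t^-\in U_t$ eventually. The last assertion follows from Lemma \ref{avg}. \qed

Efficiency cannot be dispensed with, even for balls around an auxiliary estimator.

\begin{theorem}\label{ineff}
For every estimating function $\psi$ there is a non-randomised admissible shrinking rule, consisting of balls, with the following property. At every $\theta$ where $\psi$ is not efficient, infinitely many truncations occur in \eqref{SA}, $P_\theta$-a.s.
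\end{theorem}
\Proof Let $W_t$ be the statistic $Y_t$ computed from $\psi$ and the rule $S(\tilde\theta_t,1/d_t)$. By Lemma \ref{avg}, $W_t-Z_t^*=o(t^{-1/2})$ for every $\theta$. On the open set $G=\{\theta\in\Theta:\Sigma(\theta)\ne0\}$ define the continuous functions
$$
\sigma(\theta)=\|\Sigma(\theta)\|^{1/2},\qquad k(\theta)=\|i^{-1}(\theta)\|/\sigma^2(\theta).
$$
If $S(T_t,t^{-1/4})\not\subset G$, put $U_t=S(T_t,t^{-1/4})$. Otherwise put
$$
U_t=S\Big(\tilde Z_t,\ \big(k(T_t)+\tfrac12\big)\sigma(T_t)\lambda_t\Big),\qquad\mbox{where}\quad\tilde Z_t=T_t-k(T_t)(W_t-T_t).
$$
For every $\theta$ we have $\theta\in S(T_t,t^{-1/4})$ eventually. So, if $\theta\notin G$, then eventually the first case applies and $\theta\in U_t$.

Let $\theta\in G$ and write $k=k(\theta)$, $\sigma=\sigma(\theta)$. Now the second case applies eventually, and
$$
\tilde Z_t-\theta=\frac1t\sum_{s=1}^t\big[\psi_0-k(\psi-\psi_0)\big](X_s,\theta)+o(\lambda_t).
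$$
The summands have the covariance matrix $i^{-1}(\theta)+k^2\Sigma(\theta)$, whose norm is at most $(k+k^2)\sigma^2$. For centred i.i.d.\ vectors with covariance matrix $Q$, the LIL states that the norm of the sample mean, divided by $\lambda_t$, has the upper limit $\|Q\|^{1/2}$. Applying it twice, we obtain
$$
\limsup_{t\to\infty}\frac{\|\tilde Z_t-\theta\|}{\lambda_t}\le\sigma\sqrt{k^2+k}<\big(k+\tfrac12\big)\sigma<(k+1)\sigma=\limsup_{t\to\infty}\frac{\|W_t-\tilde Z_t\|}{\lambda_t}.
$$
The first strict inequality completes the proof of admissibility, and the rule is clearly shrinking. On the event that the truncations stop, Lemma \ref{avg} gives $Z_t-W_t=o(t^{-1/2})$. The second strict inequality then implies that $Z_t\notin U_t$ infinitely often, which is impossible. So this event is null. \qed

\subsection{The exceptional set}

We now show that the thin sets in Theorem \ref{stop} do occur. The difficulty is that the rule has to remain admissible at every point of $\Theta$, both inside and outside the given set. We first solve the problem for an arbitrary prior, and then pass to all parameter values by a minimax argument of the kind introduced by Wald (1950).

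\begin{theorem}\label{thin}
Let $K\subset\Theta$ be a $\sigma$-compact thin set. There is an admissible shrinking rule $U$ such that, for every $\theta\in K$,
\begin{equation}\label{miss}
\dist(T_t,U_t)\ge t^{-1/2}\qquad\mbox{infinitely often, }P_\theta\mbox{-a.s.}
\end{equation}
If $\psi$ is efficient at a point $\theta\in K$, then with this rule infinitely many truncations occur in \eqref{SA}, $P_\theta$-a.s.
\end{theorem}
\Proof Let $\chi:\R\to[0,1]$ be continuous, equal to 0 on $(-\infty,-2]$ and equal to 1 on $[-1,\infty)$.

\smallskip
\noindent{\em Step 1.} Let $K$ be compact. Let $\pi$ be any prior with compact support in $\Theta$, and let $\Pi_t$ be its posterior. For a unit vector $v$ put
$$
q_t(v)=\int\chi\big(\sqrt t\,v^T(z-T_t)\big)\,\Pi_t(dz).
$$
We claim that
\begin{equation}\label{small}
\liminf_{t\to\infty}\ \inf_{\|v\|=1}q_t(v)=0\qquad P_\theta\mbox{-a.s., for $\pi$-almost every }\theta\in K.
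\end{equation}

Under the joint law the parameter equals $\lim T_t$, so it is $\cf_\infty$-measurable. As in Doob (1949), apply L\'evy's theorem to a countable base of open sets. This shows that, for $\pi$-almost every $\theta$, we have $\Pi_t(S(\theta,\rho))\to1$ $P_\theta$-a.s.\ for all $\rho>0$. Fix such a $\theta\in K$ at which the conclusion of Lemma \ref{gaps} in the Appendix also holds. Take $C$ and $\rho$ from Lemma \ref{quad}, and let $\eps>0$. By Lemma \ref{gaps} there are numbers $r_k\to0$, points $x_k=\theta+r_ky$ and a unit vector $v$, all non-random, such that
\begin{equation}\label{usegap}
\int_{v^T(z-x_k)\ge-3r_k}\exp\Big(-\frac{\|z-x_k\|^2}{2Cr_k^2}\Big)\pi(dz)<\eps\,\pi(S(x_k,8r_k)).
\end{equation}
Put $t_k=\lceil r_k^{-2}\rceil$. By the central limit theorem, the probabilities of the events
$$
\Big\|\frac1{t_k}\sum_{s=1}^{t_k}\psi_0(X_s,\theta)-r_ky\Big\|\le\frac{r_k}2
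$$
have a positive limit. By the Hewitt--Savage zero-one law, infinitely many of these events occur a.s. In view of \eqref{T}, $\|T_{t_k}-x_k\|\le r_k$ for infinitely many $k$.

Consider a large $k$ of this kind and write $t=t_k$, so that $1\le tr_k^2\le2$. The integrand in $q_t(v)$ vanishes unless $v^T(z-x_k)\ge-3r_k$. For all $z$ we have $t\|z-T_t\|^2\ge\|z-x_k\|^2/(2r_k^2)-1$, while on $S(x_k,8r_k)$ we have $t\|z-T_t\|^2\le162$. So \eqref{sand} gives
\begin{align*}
e^{L_t(z)-L_t(T_t)}&\le e^{C+1}\exp\big(-\|z-x_k\|^2/(2Cr_k^2)\big)&&\mbox{on }S(\theta,\rho),\\
e^{L_t(z)-L_t(T_t)}&\ge e^{-163C}&&\mbox{on }S(x_k,8r_k).
\end{align*}
By Bayes' formula and \eqref{usegap},
$$
q_t(v)\le e^{165C}\eps+1-\Pi_t(S(\theta,\rho)).
$$
Letting $\eps$ decrease to 0 along a sequence, we obtain \eqref{small}.

\smallskip
\noindent{\em Step 2.} Keep $K$ compact, and fix a compact set $\Theta_0\subset\Theta$, an integer $n$ and $\eps>0$. By a {\em cut} after time $n$ we mean a pair $(\tau,v)$ of the following kind. The first entry is a stopping time of the observations, with values in $\{n+1,\dots,n'\}\cup\{\infty\}$ for some finite $n'$. The second is a unit vector determined by the observations up to time $\tau$. Put
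$$
p(\theta)=P_\theta(\tau=\infty),\qquad e(\theta)=E_\theta\big\{\chi\big(\sqrt\tau\,v^T(\theta-T_\tau)\big);\ \tau<\infty\big\}.
$$
Only $n'$ observations are involved, so both functions are continuous by Scheff\'e's lemma and dominated convergence. For a finite mixture of cuts, define $p$ and $e$ by averaging. We claim that some finite mixture satisfies
\begin{equation}\label{mix}
p<\eps\ \mbox{ on }K\qquad\mbox{and}\qquad e<\eps\ \mbox{ on }\Theta_0.
\end{equation}

Suppose not. Regard the pair $(p|_K,e|_{\Theta_0})$ as one continuous function on the disjoint union of $K$ and $\Theta_0$. The convex hull of these functions does not meet the open convex set $\{g:\max g<\eps\}$. A separating functional is bounded above on the latter set, and hence is positive. By the Riesz theorem there are measures $\pi_1$ on $K$ and $\pi_2$ on $\Theta_0$, with total masses adding up to 1, such that
\begin{equation}\label{sep}
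\int p\,d\pi_1+\int e\,d\pi_2\ge\eps\qquad\mbox{for every cut after time }n.
\end{equation}

Apply Step 1 to $\pi=\pi_1+\pi_2$. Fix a dense sequence of unit vectors. Let $\tau$ be the first $t\in(n,n']$ at which $q_t(v)<\eps/2$ for some vector of this sequence, and let $v$ be the first such vector. Put $\tau=\infty$ if there is no such $t$. Conditioning on the observations under the joint law, we get
$$
\int e\,d\pi_2\le\int e\,d\pi={\bf E}\{q_\tau(v);\ \tau<\infty\}\le\eps/2.
$$
Since $q_t(v)$ is continuous in $v$ and $\pi_1\le\pi$, \eqref{small} shows that $\int p\,d\pi_1\to0$ as $n'\to\infty$. This contradicts \eqref{sep} and proves \eqref{mix}.

\smallskip
\noindent{\em Step 3.} In the general case take compact sets $K_j\uparrow K$ and $\Theta_j\uparrow\Theta$. By Step 2 we can choose, successively, integers $0=n_1<n_2<\dots$ and finite mixtures of cuts with finite values in $(n_j,n_{j+1}]$ that satisfy \eqref{mix} for $K_j$, $\Theta_j$ and $\eps=2^{-j}$. Use $\xi$ to select a cut $(\tau_j,v_j)$ from the $j$th mixture, and put
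$$
U_t=\begin{cases}S(T_t,t^{-1/4})\cap\{z:\ v_j^T(z-T_t)\le-t^{-1/2}\}&\mbox{if }t=\tau_j\mbox{ for some }j,\\ S(T_t,t^{-1/4})&\mbox{otherwise.}\end{cases}
$$
This is a shrinking rule. For $\theta\in\Theta_j$, the probability that $\tau_j<\infty$ and the $j$th half-space excludes $\theta$ is at most $2^{-j}$. By the Borel--Cantelli lemma and \eqref{T}, the rule is admissible. For $\theta\in K_j$ we have $P_\theta(\tau_j=\infty)\le2^{-j}$, and the same lemma gives \eqref{miss}.

Finally, let $\psi$ be efficient at $\theta\in K$. On the event that the truncations stop, $Z_t-T_t=o(t^{-1/2})$ by Lemma \ref{avg} and \eqref{T}. As $Z_t\in U_t$, this event is null by \eqref{miss}. \qed

\begin{corollary}\label{prior}
Let $\psi$ be an estimating function and $\pi$ a Borel probability measure on $\Theta$. The following statements are equivalent.
\begin{description}
\item[(a)] For every admissible shrinking rule, {\rm(E1)} holds at $\pi$-almost every $\theta$.
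\item[(b)] $\psi$ is efficient $\pi$-almost everywhere, and $\pi$ vanishes on all thin Borel sets.
\end{description}
In particular, every admissible shrinking rule satisfies {\rm(E1)} Lebesgue almost everywhere if and only if $\psi$ is efficient at every point of $\Theta$.
\end{corollary}
\Proof Assume (a). By Theorem \ref{ineff}, $\psi$ is efficient $\pi$-almost everywhere. By Theorem \ref{thin}, $\pi$ then vanishes on compact thin sets, and (b) follows by inner regularity.

Conversely, $\theta\mapsto P_\theta(A)$ is a Borel function for every $A\in\cf_\infty$. So the points at which $\psi$ is efficient and (E1) fails form a Borel set. It is thin by Theorem \ref{stop}, and thus (b) implies (a). For the last assertion, take $\pi$ equivalent to Lebesgue measure on $\Theta$ and recall that $\{\Sigma\ne0\}$ is open. \qed

\begin{remark}{\rm
Theorem \ref{stop} allows randomised rules, and the rule of Theorem \ref{ineff} needs no randomisation. The variable $\xi$ is used only in the construction of Theorem \ref{thin}. We do not know whether that theorem holds for all thin Borel sets. Corollary \ref{prior} does not depend on this question.}
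\end{remark}

\subsection{Asymptotic linearity}

By Theorem \ref{ineff}, condition (E1) can fail on the whole parameter space. Nevertheless, the conclusion for which it was introduced survives.

\begin{theorem}\label{lin}
For every admissible rule $U$ there is a $\sigma$-porous set $N'$ with the following property. For any estimating function, procedure \eqref{SA} is asymptotically linear at every $\theta\notin N'$ at which it is consistent. At such points $\sqrt t(Z_t-\theta)$ converges in distribution to ${\cal N}(0,V(\theta))$.
\end{theorem}
\Proof Put
$$
A_{n,k}=\big\{\theta:\ P_\theta(\theta\in U_s\mbox{ for all }s\ge n)\ge1-1/k\big\},
$$
and let $N'$ be the union over $n,k$ of the sets of points of $A_{n,k}$ at which $A_{n,k}$ is porous. Clearly $N'$ is $\sigma$-porous.

Fix $\theta\notin N'$, $\eta\in(0,1)$ and $h\in\R^m$. For each $k$, admissibility gives an $n_k$ with $\theta\in A_{n_k,k}$. This set is not porous at $\theta$, so $\dist(\theta+ht^{-1/2},A_{n_k,k})=o(t^{-1/2})$. If $k=k(t)$ tends to infinity slowly enough, then $n_k\le\eta t$ for large $t$, and there are points $\theta_t\in A_{n_k,k}$ with $\sqrt t(\theta_t-\theta)\to h$. The $\cf_t$-measurable events
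$$
\{\theta_t\in U_s\mbox{ for all }\eta t\le s\le t\}
$$
have $P_{\theta_t}$-probabilities tending to 1. By (M1), (M2) and Taylor's formula the model is locally asymptotically normal, so $P_\theta$ and $P_{\theta_t}$ are mutually contiguous on $\cf_t$. Hence the $P_\theta$-probabilities of these events also tend to 1.

Let $h$ run over the vertices of the cube $[-2M,2M]^m$. If each vertex is moved by at most $M$, their convex hull still contains $S(0,M)$. Therefore, for every $M$,
\begin{equation}\label{window}
P_\theta\big\{S(\theta,Mt^{-1/2})\subset U_s\mbox{ for all }\eta t\le s\le t\big\}\longrightarrow1.
\end{equation}
By Lemma \ref{avg} and Kolmogorov's inequality, $\max_{\eta t\le s\le t}\sqrt t\|Y_s-\theta\|$ is bounded in probability. So \eqref{window} implies that, with probability tending to 1, $Y_s\in U_s$ for all $\eta t\le s\le t$. On this event \eqref{mono} gives, with $s_0=\lfloor\eta t\rfloor$,
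$$
\sqrt t\,\|Z_t-Y_t\|\le\sqrt\eta\,\sqrt{s_0}\,\|Z_{s_0}-Y_{s_0}\|.
$$
The sequence $\sqrt s\|Z_s-Y_s\|$ is bounded in probability by Lemma \ref{avg}. As $\eta$ is arbitrary, $\sqrt t(Z_t-Y_t)\to0$ in probability. Lemma \ref{avg} and the central limit theorem complete the proof. \qed

\section{Special models and examples}

\subsection{Independent observations}

\begin{example}{\rm
Let $X_t$ be i.i.d.\ Gamma$(\theta,1)$, $\theta>0$, as in Sharia and Zhong (2016, Example 3.9). Conditions (M1)--(M3) hold, with the sample mean as $\tilde\theta_t$ and $d_t=t^{1/4}$. Consider the likelihood and moment estimating functions
$$
\psi_0(x,z)=\frac{\log x-(\log\Gamma)'(z)}{(\log\Gamma)''(z)},\qquad\psi_1(x,z)=x-z.
$$
With $\psi_0$, any admissible shrinking intervals truncate the procedure only finitely often, for all $\theta$ outside a thin set. No margin has to be added to them. For $\psi_1$ we have $\Sigma(\theta)=\theta-1/(\log\Gamma)''(\theta)>0$. So some admissible shrinking intervals truncate the moment procedure infinitely often for every $\theta$. By Theorem \ref{lin}, it is still asymptotically linear outside a $\sigma$-porous set.}
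\end{example}

\begin{example}{\rm
Let $X_t$ be i.i.d.\ ${\cal N}(\theta,1)$. Then $T_t$ is the sample mean. The middle-third Cantor set is porous and hence thin. By Theorem \ref{thin}, there are randomised intervals which eventually cover the mean whatever it is, but which miss the sample mean infinitely often whenever the mean lies in the Cantor set. On the other hand, there are compact sets of arbitrarily small Hausdorff dimension which are not thin (see Ojala et al.\ (2012, Remark 2.4)). By Proposition \ref{conf}, no such intervals exist for these sets.}
\end{example}

\subsection{Autoregression}

\begin{example}{\rm
Independence is not essential for the termination result. The proof of Proposition \ref{conf} uses only Bayes' formula, inequality \eqref{sand}, and the relations $T_t\to\theta$ and $a_t\to\infty$. It yields \eqref{ball} with $a_t^{-1/2}$ in place of $t^{-1/2}$, and $a_t$ may be random.

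Let $X_t=\theta X_{t-1}+\varepsilon_t$, where $\theta\in\R$, $X_0$ is a constant and the $\varepsilon_t$ are i.i.d.\ standard normal. The truncated recursive least squares estimator is
$$
Z_t=\Phi_{U_t}\Big(Z_{t-1}+a_t^{-1}X_{t-1}(X_t-Z_{t-1}X_{t-1})\Big),\qquad a_t=a_0+\sum_{s=1}^tX_{s-1}^2,
$$
where $a_0>0$. Let $Z_t^-$ be the argument of $\Phi_{U_t}$, and let $T_t$ be the same recursion without truncations. For every $\theta$ we have $a_t\to\infty$, and $T_t\to\theta$ by the strong law for martingales. Completing the square shows that
$$
L_t(z)-\tfrac12a_0(z-Z_0)^2+\tfrac12a_t(z-T_t)^2
$$
does not depend on $z$, where $L_t$ is the log-likelihood. So \eqref{sand} holds. Also,
$$
a_t(Z_t^--T_t)=a_{t-1}(Z_{t-1}-T_{t-1}).
$$
As in Theorem \ref{stop}, outside a thin set we obtain first $Z_t^--T_t=O(1/a_t)$, and then $Z_t^-\in U_t$ eventually. Thus every admissible rule satisfies (E1) outside a thin subset of $\R$, in the stable and explosive regions alike.}
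\end{example}

\section{Appendix}

The first lemma is an averaging construction of Whitney type; for a related one see Wang et al.\ (2008). We write $a\asymp b$ if $a/b$ lies between two positive constants that do not depend on the points and radii involved.

\begin{lemma}\label{ext}
Let $\pi$ be a finite measure on $\R^m$ and $E$ a non-empty compact subset of its support. Suppose that, for some $c,r_0>0$,
\begin{equation}\label{loc}
\pi(S(y,r/18))\ge c\,\pi(S(\theta,r))\qquad\mbox{whenever }0<r<r_0\mbox{ and }\|y-\theta\|\le r,
\end{equation}
for all $\theta\in E$. Then there is a doubling measure which coincides with $\pi$ on $E$.
\end{lemma}
\Proof Let $\delta(x)=\dist(x,E)$ and $\delta_0=r_0/4$. Define $\mu=\pi|_E+w(x)\,dx$, where $w=0$ on $E$, $w=1$ on $\{\delta>\delta_0\}$, and
$$
w(x)=\delta(x)^{-m}\,\pi\big(S(x,\delta(x)/2)\big)\qquad\mbox{if }0<\delta(x)\le\delta_0.
$$
We compare $\mu(S(x,2r))$ with $\mu(S(x,r))$. Let $\theta$ be a point of $E$ nearest to $x$.

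\smallskip
\noindent{\em Case 1: $r\le\delta(x)/4$.} If $\|x'-x\|\le\delta(x)/2$, then $\delta(x)/2\le\delta(x')\le3\delta(x)/2$ and
$$
S(x',\delta(x)/6)\subset S(x',\delta(x')/2)\subset S(\theta,3\delta(x)).
$$
When $\delta(x)\le\delta_0$, the three balls have comparable $\pi$-measures by \eqref{loc}. This gives $w(x')\asymp w(x)$ if $\delta(x)\le\delta_0/2$. Since $\inf_{\theta'\in E}\pi(S(\theta',s))>0$ for each $s>0$, it also shows that $w>0$ off $E$ and that $w\asymp1$ on $\{\delta\ge\delta_0/4\}$. So $w(x')\asymp w(x)$ holds for $\delta(x)>\delta_0/2$ as well. The doubling inequality follows.

\smallskip
\noindent{\em Case 2: $\delta(x)/4<r\le\delta_0/6$.} Here $S(x,2r)\subset S(\theta,6r)\subset\{\delta\le\delta_0\}$. For a Borel set $F\subset S(\theta,6r)$, Fubini's theorem gives $\int_Fw\,dx=\int I_F\,d\pi$, where
$$
I_F(z)=\int_{F\setminus E}{\bf 1}\{\|z-x'\|\le\delta(x')/2\}\,\delta(x')^{-m}\,dx'.
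$$
Where the integrand is non-zero, we have $\|z-x'\|\le\delta(z)$, $\delta(x')\ge2\delta(z)/3$ and $z\in S(\theta,9r)$. So $I_F$ is bounded by a constant and vanishes outside $S(\theta,9r)$. Now let $F=S(x,r)$ and $z\in S(x,r/2)\setminus E$. Then $S(z,\delta(z)/10)\subset F\setminus E$, and the integrand is at least $(2\delta(z))^{-m}$ on this ball. So $I_F(z)$ is bounded below by a positive constant. Together with \eqref{loc}, these bounds give
$$
\mu(S(x,2r))\le C_1\pi(S(\theta,9r))\le C_2\pi(S(x,r/2))\le C_3\mu(S(x,r)).
$$

\smallskip
\noindent{\em Case 3: $r>\delta_0/6$.} By the above, $\mu$ is locally finite and positive on all balls. It equals Lebesgue measure outside a compact set. Hence $\mu(S(x,r))\asymp r^m$ for $r>\delta_0/6$, which completes the proof. \qed

Let $C\ge1$ and $\eps>0$. For $x\in\R^m$, $r>0$ and a unit vector $v$, we say that a measure $\nu$ has a {\bf $(C,\eps)$-gap} at $(x,r,v)$ if
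\begin{equation}\label{gap}
\int_{v^T(z-x)\ge-3r}\exp\Big(-\frac{\|z-x\|^2}{Cr^2}\Big)\nu(dz)<\eps\,\nu(S^\circ(x,8r)).
\end{equation}

\begin{lemma}\label{nogap}
Let $\nu\ne0$ be a measure such that $\nu(S(0,r))$ is bounded by a polynomial in $r$. If $\nu$ has no $(C,\eps)$-gap, then it is doubling with a constant $D$ depending only on $m$, $C$ and $\eps$.
\end{lemma}
\Proof Let $A=A(m,C,\eps)$ be a large constant to be chosen below, and put $R=2AC$. Fix $y\in\R^m$. The function $w\mapsto\nu(S(w,1))e^{-A\|w-y\|}$ is bounded and not identically zero. Choose a point $u$ at which it is at least half of its supremum. Then $\nu(S(u,1))>0$ and
\begin{equation}\label{max}
\nu(S(w,1))\le2\nu(S(u,1))\,e^{A(\|w-y\|-\|u-y\|)}\qquad\mbox{for all }w.
\end{equation}

We show that $\|u-y\|<R+6$. Suppose not, and put $v=(y-u)/\|y-u\|$ and $x=u+6v$. Then $y=x+sv$, where $s=\|u-y\|-6\ge R$. If $v^T(w-x)\ge-4$, the inequality $\sqrt{s^2+b}\le s+b/(2s)$ gives
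\begin{equation}\label{geo}
\|w-y\|\le s-v^T(w-x)+\frac{\|w-x\|^2}{2s}\le\|u-y\|-2+\frac{\|w-x\|^2}{2R}.
\end{equation}
For $w\in S(z,1)$ we have $\|z-x\|^2\ge\|w-x\|^2/2-1$. Averaging over such $w$ and then using \eqref{max} and \eqref{geo}, we obtain
\begin{align*}
\int_{v^T(z-x)\ge-3}e^{-\|z-x\|^2/C}\nu(dz)&\le c_m\int_{v^T(w-x)\ge-4}e^{-\|w-x\|^2/(2C)}\,\nu(S(w,1))\,dw\\
&\le2c_me^{-2A}\,\nu(S(u,1))\int_{\R^m}e^{-\|w\|^2/(4C)}dw,
\end{align*}
where $c_m$ depends only on $m$. Choose $A$ so that the coefficient of $\nu(S(u,1))$ is less than $\eps$. Since $S(u,1)\subset S^\circ(x,8)$, there is then a gap at $(x,1,v)$, contrary to the assumption.

Thus $S(u,1)\subset S(y,R')$, where $R'=R+7$. Cover $S(y,2R')$ by a fixed number of unit balls with centres in it. By \eqref{max}, $\nu(S(y,2R'))\le D\nu(S(y,R'))$ with $D=D(m,C,\eps)$. The assumptions are invariant under dilations, so the same inequality holds for all radii. \qed

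The last lemma is proved by means of tangent measures in the sense of Preiss (1987).

\begin{lemma}\label{gaps}
Let $\pi$ be a probability measure on $\R^m$ and $K$ a compact thin set. Then $\pi$-almost every $\theta\in K$ has the following property. For all $C\ge1$ and $\eps>0$ there are $y\in\R^m$, a unit vector $v$ and numbers $r_k\to0$ such that $\pi$ has a $(C,\eps)$-gap at $(\theta+r_ky,r_k,v)$ for every $k$.
\end{lemma}
\Proof Let $E_j$ be the set of $\theta\in K\cap\operatorname{supp}\pi$ which satisfy \eqref{loc} with $c=r_0=1/j$. This set is closed. Indeed, at a limit point one can apply \eqref{loc} to nearby points of $E_j$ with a radius $r'>r$, and then let $r'\downarrow r$. By Lemma \ref{ext} and the thinness of $K$, we have $\pi(E_j)=0$. Also, by the differentiation theorem for Radon measures (Mattila (1995), Theorem 2.12),
$$
\liminf_{r\to0}r^{-m}\pi(S(\theta,r))>0\qquad\mbox{for $\pi$-almost every }\theta.
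$$
Fix a point $\theta\in K\setminus\bigcup_jE_j$ with this property, and fix $C$ and $\eps$. Take $D$ from Lemma \ref{nogap} and choose $q>m$ with $2^q>D^2$.

For $n\in\mathbb Z$ put
$$
b_n=2^{qn}\pi(S(\theta,2^{-n})),\qquad\nu_n(F)=\frac{\pi(\theta+2^{-n}F)}{\pi(S(\theta,2^{-n}))}.
$$
Call $n$ a {\em record} if $b_n\ge b_j$ for all $j\le n$. Since $b_n\le1$ for $n\le0$ and $b_n\to\infty$ as $n\to\infty$, there are arbitrarily large records. If $n$ is a record, then
\begin{equation}\label{growth}
\nu_n(S(0,1))=1\qquad\mbox{and}\qquad\nu_n(S(0,2^j))\le2^{qj},\quad j\ge0.
\end{equation}
So every sequence of records tending to infinity has a subsequence along which $\nu_n$ converges vaguely. Each limit $\nu$ has polynomial growth and satisfies $\nu(S(0,1))\ge1$.

Suppose that one of these limits has a $(C,\eps)$-gap at some $(x,r,v)$. The half-space in \eqref{gap} is closed, the ball is open, and the tails of the integrals are uniformly small by \eqref{growth}. Hence $\nu_n$ has the same gap for all large $n$ in the corresponding subsequence $(n_k)$. This is the required assertion, with $r_k=2^{-n_k}r$ and $y=x/r$.

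It remains to rule out the possibility that no limit has a gap. In that case all the limits are doubling with constant $D$, by Lemma \ref{nogap}. They therefore satisfy
$$
\nu(S(0,1/4))\ge D^{-2}>2^{-q}\qquad\mbox{and}\qquad\inf_{\|y\|\le1}\nu(S(y,1/64))\ge D^{-7}.
$$
By compactness, all sufficiently large records $n$ satisfy
\begin{equation}\label{rec}
\nu_n(S(0,1/2))>2^{-q}\qquad\mbox{and}\qquad\inf_{\|y\|\le1}\nu_n(S(y,1/36))\ge\tfrac12D^{-7}.
\end{equation}
The first inequality says that $b_{n+1}>b_n$, so that $n+1$ is again a record. Hence \eqref{rec} holds for all large $n$. If now $2^{-n-1}<r\le2^{-n}$ and $\|y-\theta\|\le r$, the second inequality gives
$$
\pi(S(y,r/18))\ge\pi(S(y,2^{-n}/36))\ge\tfrac12D^{-7}\pi(S(\theta,r)).
$$
Thus $\theta\in E_j$ for some $j$, a contradiction. \qed

\end{document}
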